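# Conformal Prediction of Unimodal Responses in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends conformal histogram regression to responses in $\mathbb R^d$ and shows that the oracle can be matched without a curse of dimensionality in the response. The prediction regions have finite-sample marginal coverage. If the conditional density is unimodal, they also have approximate conditional coverage and, per coordinate, nearly the size of the smallest measurable region. At any fixed accuracy, this takes a number of observations per feature neighborhood that is polynomial in $d$, with no smoothness, symmetry or moment conditions on the response. The regions are convex under a mild bound on the peak of the density. Without that bound, every method that reports convex regions needs exponentially many observations, although the oracle itself is convex. Adding a single simplex to the region restores the polynomial sample size.

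## 1 Introduction

### 1.1 Problem statement and motivation

We study the prediction of a response $Y\in\mathbb R^d$ from features $X$, given exchangeable observations and a black-box learning algorithm. Following Sesia and Romano [1], we ask three things of a region $\hat C(X)$ for a new point $(X,Y)$. It should have marginal coverage,
$$\mathbb P[Y\in\hat C(X)]\ge1-\alpha .\tag{1}$$
Its conditional coverage $P_x(\hat C(x))$ should be close to $1-\alpha$, where $P_x$ is the law of $Y$ given $X=x$. Finally, it should be small.

For $d=1$, conformal histogram regression (CHR) [1] meets these goals asymptotically if the black box is consistent and the conditional density is bounded and unimodal. CHR reports intervals because they are easier to interpret than arbitrary sets, and it shortens them by adapting to skewness. Multi-dimensional responses are left open in [1].

We measure size by the *width* $w(C)=\operatorname{vol}(C)^{1/d}$, which for a box is the geometric mean of the side lengths. Adapting to shape remains important on this scale. If $Y$ has independent standard exponential coordinates, the smallest region is a simplex whose width tends to $e$ as $d\to\infty$. The Mahalanobis ellipsoid is 52% wider in the limit, and the smallest box has width of order $\log d$.

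However, the shape is very hard to learn. Even for the uniform law on a convex body, polynomially many samples determine neither the body [2] nor its volume up to a constant factor [3]. We ask whether they nonetheless suffice for a simple region of nearly optimal width, for every unimodal law.

### 1.2 Preview of the results

Call a density $f$ *unimodal* if all the sets $\{f>s\}$ are convex. An oracle that knows the law $P$ reports a region of width
$$w^*(P,\tau)=\min\{w(C): C\text{ measurable},\ P(C)\ge\tau\}.$$
For unimodal $P$, this region can be taken convex.

CHR searches over intervals, a family of VC dimension two. Convex sets have infinite VC dimension, so we replace them by a *dictionary* of polytopes whose VC dimension is polynomial in $d$. We prove three things.

1. For every unimodal density whose peak is not extremely high, one of these convex polytopes loses at most $\varepsilon$ in coverage and a factor $1+\varepsilon$ in width relative to the oracle.
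2. For every unimodal density, the union of such a polytope and one simplex does the same.
3. Without the bound on the peak, any valid method with convex output and polynomial sample size can be too wide by a factor $\sqrt d$, up to logarithms.

The main difficulty is convexity. A unimodal law is a mixture of uniform laws on nested convex bodies, whose covariances can be very different. Errors that are harmless for each component can have a huge convex hull. For example, stretching one axis of a cross-polytope by a factor $d$ changes its width by $1+o(1)$, while the hull of all $d$ stretched copies is $d$ times wider. We therefore approximate each component at all scales of its covariance simultaneously, in coordinates chosen for the whole mixture.

### 1.3 Related work

Conformal level sets of density estimates converge to the oracle in fixed dimension [4, 5], and their minimax theory is developed in [6]. Estimators of convex contours go back to [7, 8]. The rates of such methods deteriorate with $d$, as do the minimax rates for estimating log-concave densities [9]. Other recent methods optimize the volume directly over flexible families of regions [10, 11].

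The closest guarantees with polynomial sample size compete with a *given* family of finite VC dimension [12], such as unions of intervals [13] or balls [14]. They do not control the distance from that family to the oracle, and no method matches the oracle without assumptions [13]. We construct a family for which unimodality controls this distance. Gao et al. [14] show that insisting on reporting a ball has a computational cost. The cost of convexity found here is statistical.

Our calibration step combines existing ideas: nested sets [15, 1], probability-integral scores [16], and a slightly raised starting level [13]. The geometric argument rests on the slicing and thin-shell theorems of Klartag and Lehec [17, 18], which build on work of Guan [19]. Low-degree approximation is used in [20] to learn Lipschitz functions under log-concave laws. Other borrowed techniques are credited where they appear.

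## 2 Methods

We use $n$ observations for training and another $n$ for calibration. The method has two accuracy parameters, $\varepsilon\in(0,1/2)$ and $\eta>0$, with $\varepsilon+6\eta<\alpha$. All selections are assumed measurable.

### 2.1 Estimating conditional probabilities

A *dictionary* $\mathcal G$ is a family of compact star-shaped sets with nonempty interior, closed under invertible affine maps. Its members play the role of the runs of contiguous bins in CHR. For each $x$, the black box returns a probability measure $\hat\pi_x$ on $\mathbb R^d$, for example a weighted empirical distribution of the training responses. Only its error on the dictionary matters:
$$\|\hat\pi_x-P_x\|_{\mathcal G}=\sup_{G\in\mathcal G}|\hat\pi_x(G)-P_x(G)|.$$

### 2.2 Constructing a nested sequence of approximate oracle regions

Let $\bar\tau=1-\alpha+5\eta$. Among the sets $G\in\mathcal G$ with $\hat\pi_x(G)\ge\bar\tau$, choose $S(x)$ with width at most $1+\varepsilon$ times the infimum. If the infimum is zero, choose any of them. Let $z(x)$ be a point about which $S(x)$ is star-shaped. The dilates of $S(x)$ about $z(x)$ are nested, and they are the sublevel sets of
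$$g_x(y)=\inf\{\lambda>0: y\in z(x)+\lambda(S(x)-z(x))\}\in[0,\infty].$$

### 2.3 Computing conformity scores and calibrating prediction regions

The score of $y$ is the estimated mass that enters the nested sequence before $y$ does:
$$E(x,y)=\hat\pi_x\{y': g_x(y')<g_x(y)\}.\tag{2}$$

**Algorithm 1.**

1. Fit $\hat\pi$ on the training data.
2. Compute the scores (2) of the calibration points.
3. Let $\hat\tau$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score, or $1$ if this index exceeds $n$.
4. Output $\hat C(x)=\{y:E(x,y)\le\hat\tau\}$.

The output is a dilate of $S(x)$ or all of $\mathbb R^d$. It is therefore convex whenever $\mathcal G$ consists of convex sets.

**Theorem 1 (Marginal coverage).** *If the observations and the test point are exchangeable, the output of Algorithm 1 satisfies (1).*

## 3 High-dimensional analysis

Say that a law $P$ with density $f$ is *$L$-bounded at level $\tau$* if
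$$(\sup f)^{1/d}\,w^*(P,\tau)\le Ld.\tag{3}$$
This condition is affine invariant. It holds with $L=2ab$ if $P$ is supported in $[-a,a]^d$ and $f\le b^d$, which is the analogue of the boundedness assumption in [1]. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Theorem 2 (Dictionaries of polynomial dimension).** *For $\varepsilon\in(0,1/2)$ and $L\ge1$ there is a constant $A=A(\varepsilon,L)$ such that, in every dimension $d$, there are dictionaries $\mathcal G_1,\mathcal G_2$ with VC dimension at most*
$$D=A\,d^{\,C\varepsilon^{-96}}$$
*and the following properties. Members of $\mathcal G_1$ are convex polytopes. Members of $\mathcal G_2$ are unions of such a polytope and a simplex that meets it. For every unimodal $P$ and $\tau\in(0,1)$, some $G\in\mathcal G_2$ satisfies*
$$P(G)\ge\tau-\varepsilon,\qquad w(G)\le(1+\varepsilon)\,w^*(P,\tau).$$
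*If $P$ is $L$-bounded at level $\tau$, then $G$ can be taken in $\mathcal G_1$.*

We analyze Algorithm 1 with $\mathcal G=\mathcal G_1$ or $\mathcal G_2$ under the following assumptions, where $\tau^*=1-\alpha+\varepsilon+6\eta$.

1. The observations and the test point are i.i.d.
2. The black box is accurate on the dictionary: with probability at least $1-\zeta$ over the training data, $\|\hat\pi_x-P_x\|_{\mathcal G}\le\eta$ outside a set of $x$ of probability at most $\eta$. This does not require $\hat\pi_x$ to have a density.
3. Every $P_x$ has a unimodal density.
4. If $\mathcal G=\mathcal G_1$, every $P_x$ is $L$-bounded at level $\tau^*$.

**Theorem 3 (Conditional coverage and optimality).** *Under Assumptions 1–4, let $n\ge2/\eta$. With probability at least $1-\zeta-2e^{-2n\eta^2}$ over the data, the following hold outside a set of $x$ of probability at most $\eta$.*

*(i) Near-oracle width: $w(\hat C(x))\le(1+\varepsilon)^2\,w^*(P_x,\tau^*)$.*

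*(ii) Approximate conditional coverage: $|P_x(\hat C(x))-(1-\alpha)|\le5\eta$.*

Theorem 2 makes Assumption 2 attainable by a very simple black box.

**Corollary 1 (Sample size).** *Suppose the feature space is divided into $M$ fixed cells, within each of which the laws $P_x$ differ by at most $\eta/2$ in total variation. Let $\hat\pi_x$ be the empirical law of the training responses in the cell of $x$, or any law if there are none. Then Assumption 2 holds once $n\ge CMD/(\eta^4\zeta^2)$.*

In particular, without features, polynomially many observations give the conclusions of Theorem 3 uniformly over all unimodal laws when $\mathcal G=\mathcal G_2$. The next result shows that this is impossible for convex regions. Thus boundedness, which is regarded as technical in [1], becomes essential in high dimensions.

**Theorem 4 (The cost of convexity).** *Let $\alpha<1/2$, $d\ge d_0(\alpha)$, $n\ge1$ and $\Lambda=\sqrt{d/\log(nd)}$. Consider any method, possibly randomized, that maps $n$ i.i.d. responses to a convex set $\hat C$ and satisfies (1) for every unimodal law. Then there is a unimodal $P$ with compact convex support $K$ such that, with probability at least $(1-2\alpha)/4$,*
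$$w(\hat C)\ge\frac{c\,\Lambda}{\log(e+\Lambda)}\,w(K).$$

Since $w(K)\ge w^*(P,\tau)$ at every level, a convex method needs $e^{\Omega(d)}$ observations to stay within any constant factor of the oracle with high probability.

## 4 Conclusions

Unimodality suffices to match the oracle width with a sample size polynomial in the dimension of the response. The preference of CHR for convex regions can be kept under (3), but not in general.

These results concern sample size only. We give no efficient way to construct or search the dictionaries, and the exponent in Theorem 2 has not been optimized and is far too large for practice. The dependence on the features is left to the black box, as in [1]. Efficient algorithms for general unimodal laws, and the optimal exponent, remain open.

---

# Supplementary Material

## S1 Finite-sample analysis

**Proof of Theorem 1.** Given the training data, the calibration and test scores are exchangeable. Hence the test score is at most $\hat\tau$ with probability at least $1-\alpha$. ∎

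**Proof of Theorem 3, given Theorem 2.** Condition on training data for which the event in Assumption 2 holds. Call $x$ *good* if $\|\hat\pi_x-P_x\|_{\mathcal G}\le\eta$.

Fix a good $x$ and put $F(\lambda)=P_x(g_x\le\lambda)$. The set $\{g_x\le\lambda\}$ has volume $\lambda^d\operatorname{vol}S(x)$, so $F$ is continuous on $[0,\infty)$ and $F(0)=0$. Dilates belong to $\mathcal G$, so increasing limits give $|\hat\pi_x(g_x<\lambda)-F(\lambda)|\le\eta$.

For $0\le\tau<\bar\tau$, we have $\{E(x,\cdot)\le\tau\}=\{g_x\le\lambda_\tau\}$, where $\lambda_\tau$ is the largest $\lambda$ with $\hat\pi_x(g_x<\lambda)\le\tau$. Since $\hat\pi_x(S(x))>\tau$, we have $\lambda_\tau\le1$. Also $F(\lambda_\tau)\le\tau+\eta$, and $F(\lambda)>\tau-\eta$ for all $\lambda>\lambda_\tau$. Therefore
$$\{E(x,\cdot)\le\tau\}\subseteq S(x),\qquad|P_x(E(x,\cdot)\le\tau)-\tau|\le\eta.\tag{S1}$$

Averaging over $x$, the distribution function of the scores is within $2\eta$ of the identity on $[0,\bar\tau)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version is within $3\eta$ with probability at least $1-2e^{-2n\eta^2}$. The ratio $\lceil(1-\alpha)(n+1)\rceil/n$ lies in $[1-\alpha,1-\alpha+\eta]$. On that event, it follows that
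$$1-\alpha-3\eta\le\hat\tau\le1-\alpha+4\eta<\bar\tau.$$
Now (S1) gives (ii) and $\hat C(x)\subseteq S(x)$.

Theorem 2 at level $\tau^*$ provides $G\in\mathcal G$ with $P_x(G)\ge\bar\tau+\eta$, so $G$ is feasible in Section 2.2. The infimum there is positive, because $P_x$ has a density and feasible sets have $P_x$-mass at least $\bar\tau-\eta$. Hence $w(S(x))\le(1+\varepsilon)w(G)$, which gives (i). ∎

**Proof of Corollary 1.** Let $\bar P_x$ be the law of $Y$ given the cell of $x$, and $n_x$ the number of training points in that cell. Then $\|\bar P_x-P_x\|_{\mathcal G}\le\eta/2$ and $\mathbb E[1/(n_X+1)]\le M/(n+1)$. The VC inequality gives
$$\mathbb E\|\hat\pi_X-\bar P_X\|_{\mathcal G}\le C\,\mathbb E\sqrt{D/(n_X+1)}\le C\sqrt{DM/n}.$$
Apply Markov's inequality twice. ∎

## S2 Construction of the dictionaries

We write $B$ for the Euclidean unit ball and $Z$ for a standard Gaussian vector with law $\gamma$. Differential entropy is $h$, mutual information is $I(\cdot\,;\cdot)$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. A log-concave law has a density $e^{-V}$ with $V$ convex and lower semicontinuous. It is *$t$-strongly log-concave* if $V-t|\cdot|^2/2$ is convex, and *isotropic* if it has mean zero and identity covariance.

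We use the following known results in $\mathbb R^k$.

**(F1)** An isotropic log-concave $Y$ satisfies $h(Y)\ge-Ck$ [17] and $\operatorname{Var}(|Y|^2)\le Ck$ [18].

**(F2)** A log-concave law satisfies $\mathbb EV\le\min V+k$. If it is isotropic, its support contains $B$. If it is also uniform, its support lies in $(k+1)B$. See [21].

**(F3)** A $t$-strongly log-concave law is the image of $\gamma$ under a $t^{-1/2}$-Lipschitz map [22].

**(F4)** Let $T_\mu$ be the Knothe map from $\gamma$ to a log-concave law $\mu$. Its $i$-th coordinate depends only on $z_1,\dots,z_i$ and increases in $z_i$. Its first $l$ coordinates form the Knothe map of the corresponding marginal, and
$$h(\mu)=h(\gamma)+\sum_i\mathbb E\log\partial_iT_{\mu,i}(Z).$$
If $q$ is $t$-strongly log-concave, the triangular form of Talagrand's inequality [23] states that
$$\|T_\mu-T_q\|^2\le(2/t)\,\mathrm{KL}(\mu\|q).$$

We also use the inequality
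$$h(U)\le I(U;W)+h(U-W),\tag{S2}$$
which follows from $h(U\mid W)=h(U-W\mid W)$.

### Main result

**Proposition S1.** *For $\varepsilon\in(0,1/2)$ and $d\ge d_0(\varepsilon)$, there is a list of at most $\exp(d^{C\varepsilon^{-96}})$ convex bodies with the following property. Given a convex body $K$ and at most $\lceil d\log^2d\rceil$ log-concave laws $\mu_j$ supported in $K$, some invertible affine image $G$ of a listed body satisfies*
$$\mu_j(G)\ge1-\varepsilon\ \text{ for all }j,\qquad w(G)\le(1+\varepsilon)w(K).$$

**Proof of Theorem 2, given Proposition S1.** For $s\in(0,1)$, every convex body lies in a polytope with at most $(9d/s)^d$ facets and at most $1+s$ times its width. To see this, place the body between $B$ and $dB$ by John's theorem, and intersect its supporting halfspaces along an $s/(3d)$-net of the sphere. The result lies in $2dB$, so its support function exceeds that of the body by at most $s$ on the sphere.

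*The oracle is convex.* Choose $s^*>0$ with $P(f>s^*)\le\tau\le P(f\ge s^*)$. Both level sets are convex and bounded. Their Minkowski interpolants increase from one to the other with continuous volume; if the smaller set is empty, start from a point of the larger. The closure $K$ of one interpolant has $P(K)=\tau$, and $w(K)=w^*(P,\tau)$ by the Neyman–Pearson lemma.

If $d$ is below a threshold depending on $(\varepsilon,L)$, we can thus take for $\mathcal G_1$ all polytopes with at most $(9d/\varepsilon)^d$ facets, and absorb the VC dimension into $A$. Assume now that $d$ is large.

*The dictionaries.* Apply Proposition S1 with $\varepsilon/8$, and enlarge each listed body to a polytope with $s=\varepsilon/8$. Let $\mathcal G_1$ consist of the invertible affine images of these polytopes. Let $\mathcal G_2$ consist of all the unions described in the theorem.

Write a member of $\mathcal G_1$ as $\{y:Hy+b\in Q\}$, with $Q$ listed. On $m$ points, membership is determined by the signs of at most $m(72d/\varepsilon)^d$ affine functions of the $d^2+d$ parameters $(H,b)$. Each $Q$ therefore yields at most $(2m(72d/\varepsilon)^d+1)^{d^2+d}$ patterns. The same bound holds for simplices. Both VC dimensions are consequently at most $d^{C\varepsilon^{-96}}$.

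*Approximation.* Since $f1_K=\int_0^\infty1_{K\cap\{f>s\}}\,ds$, the restriction of $P$ to $K$ is a mixture of uniform laws on nested convex subsets of $K$. Put $v=\operatorname{vol}K$ and $J=\lceil d\log^2d\rceil$. For $1\le j<J$, group the subsets with volume in $(2^{-j}v,2^{1-j}v]$. Put the remaining subsets of positive volume in group $J$.

For each nonempty group, let $K_j$ be the closure of its union. By nestedness, $K_j$ is convex and $\operatorname{vol}K_j\le2^{1-j}v$. Proposition S1, applied to the uniform laws on these bodies, gives $G\in\mathcal G_1$ with $w(G)\le(1+\varepsilon/3)w(K)$ that misses at most a fraction $\varepsilon/8$ of each $K_j$. It then misses at most a fraction $\varepsilon/4$ of each set in a group $j<J$. Hence $P(G\cup K_J)\ge\tau-\varepsilon/4$. If group $J$ is empty, we are done.

Under (3), $P(K_J)\le(Ld)^d2^{1-J}\le\varepsilon/2$, so $G$ suffices.

In general, dilating a largest inscribed simplex by $-d$ about its centroid gives a simplex $\Delta\supseteq K_J$ with $\operatorname{vol}\Delta\le d^d2^{1-J}v\le v$. It meets $G$, and
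$$\operatorname{vol}(G\cup\Delta)\le\big((1+\varepsilon/3)^d+1\big)v\le(1+\varepsilon)^dv.\qquad∎$$

**Proof of Proposition S1.** We first choose coordinates in which small Euclidean enlargements of $K$ cost little volume. We then sort all configurations into few types, and enlarge one representative of each type so that it serves the whole type. The argument uses five lemmas, proved afterwards.

**Lemma S1.** *There is a universal $c_0>0$ with the following property. For every isotropic log-concave $Y$ in $\mathbb R^k$ and $\rho\in(0,1]$, there is a map $u(z)=c_0\rho z+e(z)$ such that $\mathbb E[e(Z)e(Z)^\top]\preceq\rho^4\mathrm{Id}$ and $\mathbb E\psi(u(Z))\le\mathbb E\psi(Y)$ for all lower semicontinuous convex $\psi$.*

**Lemma S2.** *Let $e^{-V}$ be a log-concave density on $\mathbb R^k$. Suppose that for each $\rho\in(0,1]$ there are a random vector $U_\rho$, coupled with $Z$, and a constant vector $m$ such that*
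$$\mathbb EV(U_\rho)\le\min V+2k,\qquad\mathbb E|U_\rho-m-c_0\rho Z|^2\le\rho^4k.$$
*Then all square-integrable $U,e$ with $\mathbb E|e|^2\le r^2k$, however dependent, satisfy*
$$h(U+e)\le\mathbb EV(U)+C(\sqrt r+r)k.$$

**Lemma S3.** *For $\beta\in(0,1/2)$, the isotropic log-concave laws on $\mathbb R^k$ can be divided into at most $\exp((k+1)^{C\beta^{-32}})$ classes, within each of which $\|T_\mu-T_{\mu'}\|^2\le\beta^2k$.*

Set $N=\lceil d\log^2d\rceil+1$ and $k_0=\lceil\log\log d\rceil$.

**Lemma S4.** *Let $S_1,\dots,S_N$ be $d\times d$ matrices with orthogonal columns and Hilbert–Schmidt norm at most $d$. Suppose the $i$-th column of each has norm at most $d/\sqrt i$ and vanishes for $i\le k_0$. Let $F=\operatorname{conv}\bigcup_jS_jB$. For large $d$ and $u\ge4$, the set $F+B$ is covered by $\exp(Cd^2/u^2+Cd/\log d)$ balls of radius $u$.*

**Lemma S5.** *For a convex body $K\subset\mathbb R^d$ and $\delta\in(0,1)$, $\operatorname{vol}(K+\delta(K-K))\le e^{3\sqrt\delta\,d}\operatorname{vol}K$.*

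**(i) Choice of coordinates.** Add the uniform law on $K$ to the family as $\mu_1$, and repeat laws so that there are exactly $N$. Let $m_j$ be the mean of $\mu_j$, and $R_j$ the positive definite square root of its covariance. Following the determinant argument of Lewis [24], consider
$$\mathcal A=\operatorname{conv}\{R_jO: j\le N,\ \|O\|_{\rm op}\le1\}.$$
A linear change of coordinates $H$ replaces $\mathcal A$ by $H\mathcal A$. We may therefore assume that $\mathrm{Id}$ maximizes $|\det|$ over $\mathcal A$, and that $m_1=0$.

Differentiating $\det((1-s)\mathrm{Id}+sR_j)$ at $s=0$ gives $\operatorname{tr}R_j\le d$. Write $\mathrm{Id}=\sum_j\lambda_jR_jO_j$ for a probability vector $\lambda$. Taking traces forces $O_j=\mathrm{Id}$ whenever $\lambda_j>0$. Thus
$$\operatorname{tr}R_j\le d\ \text{ for all }j,\qquad\sum_j\lambda_jR_j=\mathrm{Id}.\tag{S3}$$
By (F2) applied to $\mu_1$, we also have $K\subseteq2d^2B$.

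Apply Lemma S1 to the image of $\mu_j$ under $y\mapsto R_j^{-1}(y-m_j)$, obtaining $u_j$ and $e_j$. Taking for $\psi$ the convex indicator of its support shows that $m_j+R_ju_j(Z)\in K$ almost surely. Hence $K$ contains
$$U_\rho=\sum_j\lambda_j\big(m_j+R_ju_j(Z)\big)=\sum_j\lambda_jm_j+c_0\rho Z+\sum_j\lambda_jR_je_j(Z).$$
By (S3) and Cauchy–Schwarz,
$$\mathbb E\Big|\sum_j\lambda_jR_je_j\Big|^2\le\sum_j\lambda_j\,\mathbb E[e_j^\top R_je_j]\le\rho^4d.$$
So Lemma S2 applies to the uniform density on any convex body $K^+\supseteq K$. Take $U+e$ uniform on $K^++r\sqrt dB$, with $U$ its nearest point in $K^+$. This gives
$$\operatorname{vol}(K^++r\sqrt d\,B)\le e^{C\sqrt r\,d}\operatorname{vol}K^+,\qquad0<r\le1.\tag{S4}$$

**(ii) Types.** For a small universal $c$, set
$$r=c\varepsilon^2,\qquad\delta=cr\sqrt\varepsilon,\qquad\beta^2=\varepsilon\delta^2/6,$$
so that $\beta$ is of order $\varepsilon^3$. Write $\mu_j$ as the law of $m_j+H_jY_j$. Here $Y_j$ is isotropic, and the columns of $H_j$ are orthogonal eigenvectors of $R_j$ whose lengths are its eigenvalues $\sigma_{j,1}\ge\dots\ge\sigma_{j,d}$. By (S3), $\sum_i\sigma_{j,i}\le d$ and $\sigma_{j,i}\le d/i$.

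The *type* of a normalized configuration records, for each $j$:

- the cell of each entry of $m_j$ and $H_j$ in a grid of mesh $\beta/d$;
- for every $k\le d$, the class in Lemma S3 of the first $k$ coordinates of $Y_j$, at accuracy $\beta$;
- the class of the first $k_0$ coordinates, at the finer accuracy $\beta/\sqrt{k_0}$.

The last item has at most $e^d$ values for large $d$, since $(k_0+1)^{C\beta^{-32}k_0^{16}}\le d$. The entries in the first item are bounded by $2d^2$. Hence there are at most $\exp(d^{C\varepsilon^{-96}})$ types.

By (S4) with $r=1$, the infimum of $\operatorname{vol}K$ within a type is positive. Choose a representative, denoted by primes, whose volume is at most twice this infimum. Let $S_j$ be obtained from $H_j'$ by setting the first $k_0$ columns to zero and multiplying each remaining column $i$ by $\sqrt{d/\sigma'_{j,i}}$. These matrices satisfy the conditions of Lemma S4. For this type, we list the convex body
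$$G=K'+\delta(K'-K')+\delta(F+B).$$

**(iii) Coverage.** Take any configuration of this type and fix $j$. Couple $Y_j$ and $Y_j'$ by applying their Knothe maps to the same $Z$, and let $\xi=Y_j-Y_j'$. Knothe maps are consistent with marginals, so this single coupling satisfies
$$\mathbb E\sum_{i\le k}\xi_i^2\le\beta^2k\ \text{ for every }k,\qquad\mathbb E\sum_{i\le k_0}\xi_i^2\le\beta^2.$$
Summation by parts gives $\mathbb E\sum_i\sigma'_{j,i}\xi_i^2\le\beta^2d$. Now write
$$m_j+H_jY_j=(m_j'+H_j'Y_j')+H_j'\xi+\omega,\qquad\omega=m_j-m_j'+(H_j-H_j')Y_j,$$
where $\mathbb E|\omega|^2\le4\beta^2$. By Markov's inequality, with probability at least $1-6\beta^2/\delta^2=1-\varepsilon$,
$$\sum_{i\le k_0}\xi_i^2\le\delta^2,\qquad\sum_i\sigma'_{j,i}\xi_i^2\le\delta^2d,\qquad|\omega|\le\delta.$$
On this event, the first $k_0$ coordinates of $\xi$ contribute a vector in $\delta H_j'B$, which lies in $\delta(K'-K')$ by (F2). The other coordinates contribute a vector in $\delta S_jB\subseteq\delta F$. Since $m_j'+H_j'Y_j'\in K'$, we conclude that $\mu_j(G)\ge1-\varepsilon$.

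**(iv) Volume.** Lemma S4 with $u=r\sqrt d/\delta$ covers $\delta(F+B)$ by balls of radius $r\sqrt d$. Apply (S4) to the representative with $K^+=K'+\delta(K'-K')$, and then Lemma S5:
$$\frac1d\log\frac{\operatorname{vol}G}{\operatorname{vol}K}\le\frac{C\delta^2}{r^2}+\frac C{\log d}+C\sqrt r+3\sqrt\delta+\frac{\log2}d.$$
This is at most $\log(1+\varepsilon)$ if $c$ is small and $d\ge d_0(\varepsilon)$. ∎

### Proofs of technical lemmas

**Proof of Lemma S1.** The matrices $\mathbb E[YZ^\top]$, over all couplings, form a compact convex set. We claim that it contains $c_0\mathrm{Id}$. By separation, it suffices to find, for each matrix $H$ with singular values $s_1\ge\dots\ge s_k$, a coupling with
$$\mathbb E[Y^\top HZ]\ge c_0\sum_is_i,$$
since the right side is at least $c_0\operatorname{tr}H$.

After rotating $Y$ and $Z$, assume $H=\operatorname{diag}(s_i)$. Take $Y=T(Z)$ with $T$ the Knothe map. Gaussian integration by parts gives $\mathbb E[Y_iZ_i]=\mathbb E\,\partial_iT_i$. By Jensen's inequality, (F4), and (F1) for the marginals,
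$$\frac1l\sum_{i\le l}\mathbb E[Y_iZ_i]\ge\exp\frac{h(Y_1,\dots,Y_l)-h(Z_1,\dots,Z_l)}l\ge c_0\qquad\text{for every }l.$$
Summation by parts proves the claim.

Take a coupling with $\mathbb E[YZ^\top]=c_0\mathrm{Id}$. The Hermite expansion of $\mathbb E[Y\mid Z=z]$ has constant term zero and linear term $c_0z$. Define
$$u(z)=\mathbb E\big[Y\mid\rho Z+\sqrt{1-\rho^2}\,Z'=z\big],$$
with $Z'$ an independent Gaussian. This multiplies the Hermite component of degree $i$ by $\rho^i$. Hence $\mathbb E\langle\theta,e(Z)\rangle^2\le\rho^4\,\mathbb E\langle\theta,Y\rangle^2$ for every $\theta$. The inequality for $\psi$ is Jensen's. ∎

**Proof of Lemma S2.** Let $k\Phi(r)$ be the supremum of $h(U+e)-\mathbb EV(U)$ over the pairs in the statement. Define
$$V^\lambda(y)=\min_x\Big\{V(x)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad\mathcal Z_\lambda=\int e^{-V^\lambda}.$$
Gibbs' inequality gives $k\Phi(r)\le r^2k/(2\lambda)+\log\mathcal Z_\lambda$. Since $V$ grows at least linearly, $\mathcal Z_\lambda$ is finite, and it tends to $1$ as $\lambda\downarrow0$ by dominated convergence. Thus $\Phi$ is finite and nondecreasing, with $\Phi(0+)\le0$.

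Take $(Z,U_\rho)$ independent of $(U,e)$. For $s>0$, put $\sigma=c_0\rho s$ and $W=e-\sigma Z$. Then $I(U+e;W)\le I(e;W)\le r^2k/(2\sigma^2)$, so (S2) gives
$$h(U+e)\le\frac{r^2k}{2\sigma^2}+h(U+\sigma Z).$$
By hypothesis, $U+\sigma Z+sm=(1+s)(\tilde U+\tilde e)$, where
$$\tilde U=\frac{U+sU_\rho}{1+s},\qquad\mathbb E|\tilde e|^2\le s^2\rho^4k.$$
Convexity gives $\mathbb EV(\tilde U)\le\mathbb EV(U)+2sk$, and scaling by $1+s$ adds at most $sk$ to the entropy. Therefore
$$\Phi(r)\le\frac{r^2}{2c_0^2\rho^2s^2}+3s+\Phi(s\rho^2).$$
Choose $(s,\rho^2)=(\sqrt r,\sqrt r/2)$ if $r\le4$, and $(r/2,1)$ otherwise. Then $\Phi(r)\le C(\sqrt r+r)+\Phi(r/2)$. Iterating proves the lemma. ∎

**Proof of Lemma S3.** For $t\in(0,1]$, let $\mu_t\propto e^{-t|y|^2/2}\mu$.

*Step 1: the tilt is close to $\mu$.* As in [25], we use the thin-shell bound to control a covariance along a path. Let $a_t,\Sigma_t$ be the mean and covariance of $\mu_t$, and put $b(t)=k-\mathbb E_{\mu_t}|Y|^2$. Then $b(0)=0$ and $b'=\frac12\operatorname{Var}_{\mu_t}|Y|^2$. By (F1),
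$$\frac{d}{dt}\log\det\Sigma_t=-\tfrac12\operatorname{Cov}_{\mu_t}\big(|\Sigma_t^{-1/2}(Y-a_t)|^2,\,|Y|^2\big)\ge-C\sqrt{k\,b'(t)}.$$
Since $\log\det\Sigma_t\le\operatorname{tr}\Sigma_t-k\le-b(t)$, integration and Cauchy–Schwarz give $b(t)\le C\sqrt{kt\,b(t)}$. Hence $b(t)\le Ctk$, and
$$\mathrm{KL}(\mu\|\mu_t)=\tfrac12\int_0^tb(s)\,ds\le Ct^2k.\tag{S5}$$

*Step 2: classes in Wasserstein distance.* Fix $\theta\in(0,1)$. By (S5) and (F4), $W_2(\mu,\mu_{\theta^2})\le C\theta\sqrt k$. By (F3), $\mu_{\theta^2}$ is the image of $\gamma$ under a $\theta^{-1}$-Lipschitz map $T$, with $\|T\|^2\le k$. Truncating the Hermite expansion of $T$ at degree $p=\lceil\theta^{-4}\rceil$ gives a squared error of at most
$$p^{-1}\,\mathbb E\|\nabla T\|_{\rm HS}^2\le\theta^2k.$$
The truncations lie in a ball of radius $\sqrt k$ in a space of dimension at most $k(k+1)^p$. A $\theta\sqrt k$-net of that ball divides the laws into at most $\exp((k+1)^{C\theta^{-4}})$ classes of $W_2$-diameter at most $C\theta\sqrt k$.

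*Step 3: comparison of the Knothe maps.* Set $t=c\beta^2$, $\theta=t^4$ and $\lambda=t^6$. Let $\mu,\mu'$ be in the same class, labeled so that $h(\mu)\le h(\mu')$. Let $e^{-V}$ be the density of $\mu_t$. By (F2), $\mathbb E_\mu V\le\min V+2k$. So Lemma S1, applied to $\mu$, verifies the hypothesis of Lemma S2 for $V$.

The law $q=e^{-V^\lambda}/\mathcal Z_\lambda$ is strongly log-concave with parameter $t/(1+\lambda t)\ge t/2$. Write a sample from $q$ as $U+e$, where $U$ attains the minimum defining $V^\lambda$. Lemma S2 gives
$$\log\mathcal Z_\lambda=h(U+e)-\mathbb EV(U)-\frac{\mathbb E|e|^2}{2\lambda}\le k\sup_{r\ge0}\Big\{C(\sqrt r+r)-\frac{r^2}{2\lambda}\Big\}\le C\lambda^{1/3}k.$$
For $\nu\in\{\mu,\mu'\}$, we have $\mathbb E_\nu V^\lambda\le\mathbb E_\mu V+W_2^2(\mu,\nu)/(2\lambda)$ and $h(\nu)\ge h(\mu)$. Hence
$$\mathrm{KL}(\nu\|q)\le\mathrm{KL}(\mu\|\mu_t)+\frac{C\theta^2k}\lambda+C\lambda^{1/3}k\le Ct^2k.$$
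By (F4) and the triangle inequality, $\|T_\mu-T_{\mu'}\|^2\le Ctk\le\beta^2k$ for small $c$. Finally, $\theta^{-4}=C\beta^{-32}$. ∎

**Proof of Lemma S4.** We separate large and small convex weights, in the manner of Carl and Pajor [26]. Let $m=\lceil d/\log^3d\rceil$ and $k_1=\lceil\log d\rceil$. Split $S_j=S_j^++S_j^-$, where $S_j^+$ retains the first $k_1$ columns. Then $\|S_j\|_{\rm op}\le d/\sqrt{k_0}$ and $\|S_j^-\|_{\rm op}\le d/\sqrt{k_1}$.

A point of $F$ is a convex combination $\sum_j\lambda_jS_jx_j$ with $x_j\in B$. Let $J$ index the $m$ largest weights, so that $\lambda_j\le1/m$ outside $J$. Write the point as
$$\sum_{j\in J}\lambda_jS_j^+x_j+\Big(\sum_{j\in J}\lambda_jS_j^-x_j+\sum_{j\notin J}\lambda_jS_jx_j\Big).$$
The first sum has norm at most $d$ and lies in one of at most $N^m$ subspaces of dimension at most $mk_1$. Such vectors have a $1$-net of size at most $N^m(3d)^{mk_1}\le\exp(Cd/\log d)$.

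Let $F'$ be the set of possible values of the parenthesis. Then
$$\sup_{y\in F'}\langle y,Z\rangle\le\max_j|(S_j^-)^\top Z|+\max_{|J'|=m}\frac1m\sum_{j\in J'}|S_j^\top Z|.$$
For any matrix $S$, the variable $|S^\top Z|$ has mean at most $\|S\|_{\rm HS}$ and is $\|S\|_{\rm op}$-subgaussian about its mean. By the exponential moment bound, the average of the $m$ largest among $N$ centered $\sigma$-subgaussian variables has mean at most $\sigma\sqrt{2\log(N/m)}$. Therefore
$$\mathbb E\sup_{y\in F'}\langle y,Z\rangle\le2d+d\sqrt{\frac{2\log N}{k_1}}+d\sqrt{\frac{2\log(N/m)}{k_0}}\le Cd.$$
Sudakov's inequality now covers $F'$ by $\exp(Cd^2/u^2)$ balls of radius $u/2$. Combine the two coverings, using $1+u/2+1\le u$. ∎

**Proof of Lemma S5.** Bounds of this kind are known [27]; we give a short proof. For $s\in(0,1)$, write a uniform point of $K-sK$ as $U-sU'$ with $U,U'\in K$. Let $U''$ be uniform on $K$ and independent of $(U,U')$, and set $W=-(sU'+\sqrt s\,U'')$. Since $-W\in(s+\sqrt s)K$,
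$$I(U-sU';W)\le h(W)-h(\sqrt s\,U'')\le d\log(1+\sqrt s).$$
Moreover, $U-sU'-W\in(1+\sqrt s)K$. So (S2) gives $\operatorname{vol}(K-sK)\le(1+\sqrt s)^{2d}\operatorname{vol}K$. Finally, $K+\delta(K-K)=(1+\delta)(K-sK)$ for $s=\delta/(1+\delta)$. ∎

## S3 Lower bound for convex regions

**Proof of Theorem 4.** We hide half of the mass in very thin nested bodies, each leaning toward an unknown vertex. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $n$.

**(i) Construction.** Put
$$l=\Big\lceil\frac d{2\log(e+\Lambda)}\Big\rceil,\qquad k=d-l,\qquad\theta=\frac l{d+1},\qquad N=(nd)^3.$$
Then $l\to\infty$ and $k\ge d/3$. Here $B$ denotes the unit ball of $\mathbb R^k$. Draw $v_1,\dots,v_N$ independently and uniformly from $B$, and set
$$Q=\operatorname{conv}\big(k^{-1/2}B\cup\{v_1,\dots,v_N\}\big),\qquad K=Q\times[0,1]^l.$$
Urysohn's inequality gives
$$\Big(\frac{\operatorname{vol}Q}{\operatorname{vol}B}\Big)^{1/k}\le\frac{\mathbb E\sup_{u\in Q}\langle u,Z\rangle}{\mathbb E|Z|}\le\frac C\Lambda.\tag{S6}$$

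Let $g_i(u)=\max\{s\in[0,1]:u\in sv_i+(1-s)Q\}$. This function is concave on $Q$, and $\{g_i\ge s\}=sv_i+(1-s)Q$. For $\kappa\in(0,1/2)$, put $b_i=(\kappa/2)^i$ and
$$K_i=\{(u,y):u\in Q,\ y\in[0,\,b_i(g_i(u)+\kappa)]^l\}.$$
These bodies are convex, and $K\supseteq K_1\supseteq\dots\supseteq K_N$. Hence the law
$$P=\tfrac12\mathrm{Unif}(K)+\tfrac12\nu,\qquad\nu=\frac1N\sum_i\mathrm{Unif}(K_i),$$
is unimodal.

Let $K_i^0\subseteq K_i$ be defined with $g_i$ in place of $g_i+\kappa$. The law of $g_i$ under $\mathrm{Unif}(Q)$ does not depend on the vertices. We can therefore fix a deterministic $\kappa$ with $\operatorname{vol}K_i^0\ge(1-1/N)\operatorname{vol}K_i$. A uniform point of $K_i^0$ has the form
$$\big(Sv_i+(1-S)W,\ b_iY'\big),\qquad S=|Y'|_\infty.\tag{S7}$$
Here $W$ is uniform on $Q$, and $Y'$ is independent with density proportional to $(1-|y|_\infty)^k$ on $[0,1]^l$. Thus $S\sim\mathrm{Beta}(l,k+1)$, and Chebyshev's inequality gives $\mathbb P[S<\theta/2]\le4/l$.

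**(ii) A small projection cannot cover $\nu$.** Replace $\hat C$ by the closure of its intersection with $B\times[0,1]^l$. This preserves its coverage and does not increase its volume. Let $C'$ be its projection on $\mathbb R^k$, and let $\mathcal S$ be the event that $\operatorname{vol}C'\le(\theta/4)^k\operatorname{vol}B$. We claim that
$$\mathbb E[\nu(\hat C)1_{\mathcal S}]=o(1),\tag{S8}$$
where the expectation includes the vertices.

Draw the data from $P$ and one further point, indexed by $0$, from $\nu$. At a cost of $(n+1)/N$ in total variation, generate all draws from the $K_i$ by (S7). Each of the $n+1$ points then uses one uniform point $W_t$ of $Q$, at most one vertex, and auxiliary randomness independent of these. Let $J$ be the set of vertex indices used by the data, and $i_0$ the index used by point $0$.

Given $J$, independence of the vertices and $Q\supseteq k^{-1/2}B$ imply
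$$\sum_{i\notin J}I(v_i;\,v_J,W_0,\dots,W_n)\le(n+1)\,\mathbb E\log\frac{\operatorname{vol}B}{\operatorname{vol}Q}\le(n+1)k\log k.$$
By Pinsker's inequality, replacing $v_{i_0}$ in point $0$ by an independent uniform point of $B$ changes the joint law of that point and $\hat C$ by at most
$$n/N+\sqrt{(n+1)k\log k/N}=o(1).$$
After this replacement, the projection of point $0$ is, given everything else, uniform on a ball of radius $S$. On $\mathcal S\cap\{S\ge\theta/2\}$, it lies in $C'$ with conditional probability at most $2^{-k}$. This proves (S8).

**(iii) Conclusion.** Let $a=(1-2\alpha)/4$. Validity gives $\mathbb E\,P(\hat C)\ge\frac12+2a$, so the event $\mathcal E=\{P(\hat C)\ge\frac12+a\}$ has probability at least $2a$. On $\mathcal E$, both $\nu$ and $\mathrm{Unif}(K)$ give $\hat C$ mass at least $2a$. By (S8), $\mathbb P[\mathcal E\setminus\mathcal S]\ge a$ for large $d$.

On $\mathcal E$, some section of $\hat C$ parallel to $\mathbb R^l$ has volume at least $2a$. The Rogers–Shephard inequality bounds the product of the volumes of this section and of the projection $C'$ by $\binom dk\operatorname{vol}\hat C$. With (S6), we obtain on $\mathcal E\setminus\mathcal S$
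$$\frac{\operatorname{vol}\hat C}{\operatorname{vol}K}\ge2a\,2^{-d}(c\theta\Lambda)^k.$$
For large $d$, we have $(2a)^{1/d}\ge1/2$ and $l/d\le1/\log(e+\Lambda)$. The latter gives $(c\theta\Lambda)^{k/d}\ge c\theta\Lambda/e$. Since $\theta\ge c/\log(e+\Lambda)$, this is the claimed bound on the width. It holds with probability at least $a$ on average over the vertices, and therefore for some fixed choice of them. ∎
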